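# Blessings of a Second Objective: Greedy Learning without Spanning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy play in a multi-objective linear bandit is known to explore implicitly when the objectives span the feature space, which takes at least as many objectives as features. We show that on curved arm sets with Gaussian noise, *two* objectives are enough in every dimension. After a logarithmic initial phase, greedy least squares with random weights has regret $T^{1/2+o(1)}$ with two objectives and $\tilde O(\sqrt T)$ with three or more. Neither the objectives nor the Pareto front need span, and the objectives may even coincide. The algorithm breaks symmetry with a perturbation that can be any inverse polynomial in $T$. On ellipsoids with at least three objectives and a random initial basis, we remove the perturbation and prove regret $T^{1/2+o(1)}$ for exactly greedy play. With one objective, the same algorithms can have nearly linear regret. The exploration comes from an instability: with several objectives, the states in which greedy play stops learning no longer attract the estimates.

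## 1 Introduction

Ann and Oh (2026) asked whether having several objectives can make a bandit problem easier to learn. Their algorithm MOGRO-RW runs a short initial phase and then plays greedily for a randomly weighted sum of the estimated objectives. If the $M$ objective vectors span $\mathbb R^d$ and each has a well-aligned arm, the greedy arms cover every direction and the regret is $\tilde O(\sqrt T)$.

Spanning forces $M\ge d$, whereas a system that tracks a few metrics may use many features. With $M<d$, the optimal arms can all lie in a proper subspace, as they always do on the unit ball. Playing them then reveals nothing about the remaining directions. This leads to our question:

> *Does implicit exploration survive when there are too few objectives for the optimal arms to cover the feature space?*

We show that it does, through a different mechanism. Greedy play stops learning about a direction only when the arms preferred by *all* estimated objectives become orthogonal to it. For this to happen, a process that behaves like Brownian motion in $\mathbb R^M$ must arrive at one particular point. Brownian motion hits points if and only if $M=1$. The relevant threshold is therefore between one objective and two, whatever the value of $d$.

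### 1.1 Contributions

- **Two objectives suffice (Theorem 1).** On every arm set that is smooth and curved near its optimal arms, greedy play with a perturbation of size $T^{-q}$, for any $q\ge1$, has regret $T^{1/2+o(1)}$ if $M=2$ and $\tilde O(\sqrt T)$ if $M\ge3$. Effective Pareto regret and fairness guarantees follow.
- **Exactly greedy play learns (Theorem 2).** On ellipsoids with $M\ge3$, MOGRO-RW started from a random basis has regret $\sqrt T\,e^{O(\sqrt{\log T})}$ with no perturbation.
- **One objective does not suffice (Theorem 3).** On the ball with $M=1$, both versions can have regret of order at least $T/\log T$.

All rates are for a fixed instance as $T\to\infty$.

### 1.2 Related work

**Multi-objective bandits.** The model goes back to Drugan and Nowé (2013). Lu et al. (2019) and Park et al. (2025) treat linear structure by optimism and Thompson sampling, both of which explore deliberately. Guan and Xu (2026) study whether extra objectives increase Pareto regret with finitely many arms. The closest work is Ann and Oh (2026), whose algorithm we analyze. We drop their spanning assumption. In return we need Gaussian noise and a continuum of good arms, while they allow sub-Gaussian noise and finite arm sets.

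**Free exploration.** Earlier guarantees rest on diverse contexts (Bastani et al., 2021), on optimal arms that span (Hao et al., 2020), or on perturbed contexts (Kannan et al., 2018). In the last case, regret is polynomial in the inverse perturbation size. Ours is polylogarithmic in it for $M\ge3$ and subpolynomial for $M=2$. Greedy least squares with scalar feedback can converge to a wrong action (Lai and Robbins, 1982). For finite reward structures, Slivkins et al. (2025) show that greedy play succeeds exactly when there is no self-confirming wrong model. In our continuous setting such models exist, but the dynamics avoids them.

**Ensembles and proof ideas.** Several estimates that share one design matrix also appear in ensemble sampling. Janz et al. (2026) represent their noise by Brownian motions with a common clock, and we use the same interpolation. They obtain $\tilde O(\sqrt T)$ regret with order $d\log T$ models, and show that at most $d/2$ models can be trapped in a subspace. Abeille et al. (2025) analyze Thompson sampling on curved sets through the growth of the design matrix, using a coupling of perturbations along one direction. We couple whole trajectories. Avoidance of unstable equilibria is a classical theme of stochastic approximation (Pemantle, 1990). Our reference law is a variant of the Bayesian embedding used in adaptive control (Kumar, 1990).

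## 2 Problem settings

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B^d$ for the unit ball. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_d$, and $\lambda_{d+1}=\infty$.

### 2.2 Multi-objective linear bandits

The arm set $\mathcal X\subset\mathbb R^d$ is fixed. The objectives are the columns of an unknown matrix $\Theta^*\in\mathbb R^{d\times M}$. Playing $x_t\in\mathcal X$ returns
$$y_t=\Theta^{*\top}x_t+\eta_t\in\mathbb R^M .$$
Weights $w_t$ are drawn independently from a distribution $\mathcal W$ on the probability simplex. We measure regret against the best arm for each drawn weight:
$$\operatorname{gap}_w(x)=\max_{x'\in\mathcal X}\langle x'-x,\Theta^*w\rangle,\qquad R(T)=\mathbb E\sum_{t\le T}\operatorname{gap}_{w_t}(x_t).$$

The *effective Pareto regret* $\mathbf{EPR}(T)$ of Park et al. (2025) uses a different gap. It is the infimum of those $\epsilon\ge0$ for which $\Theta^{*\top}x+\epsilon\mathbf 1$ is not dominated by any convex combination of mean reward vectors. The *fairness index* of Ann and Oh (2026) is
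$$\mathrm{EPFI}_{\epsilon,T}=\inf_w\frac1T\sum_{t=1}^T\mathbb P\big(\operatorname{gap}_w(x_t)<\epsilon\big).$$

## 3 Algorithm

### 3.1 Greedy play with random weights

**Algorithm 1.** The inputs are a basis $S=(s_1,\dots,s_d)$ of arms, a number of cycles $n_0$, the distribution $\mathcal W$, and $\rho\ge0$.

1. Play each $s_i$ exactly $n_0$ times. Number these rounds $1-dn_0,\dots,0$. They count toward $R(T)$.
2. For $t=1,2,\dots$, draw $w_t\sim\mathcal W$ and an independent uniform unit vector $\zeta_t$. Play
$$x_t\in\arg\max_{x\in\mathcal X}\langle x,\hat\Theta_{t-1}w_t+\rho\zeta_t\rangle,$$
where $V_t=\sum_{s\le t}x_sx_s^\top$ and $\hat\Theta_t=V_t^{-1}\sum_{s\le t}x_sy_s^\top$. Break ties by a fixed measurable rule.

For $\rho=0$ this is MOGRO-RW, with the length of its initial phase given as a number of cycles.

Some symmetry breaking is necessary. On the ball, if $S$ is orthonormal and $\rho=0$, every greedy arm lies in the column space of $\hat\Theta_0$. Theorem 1 avoids this by taking $\rho>0$, and Theorem 2 by drawing $S$ at random.

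### 3.2 Implicit exploration induced by instability

This subsection is informal. Take the ball, and let $v$ be an eigenvector of $V_t$ with a small eigenvalue $\lambda$. The vector $q=\hat\Theta_t^\top v\in\mathbb R^M$ determines how far the greedy arms point along $v$. One update changes it by roughly
$$q\leftarrow q+\frac{\langle q,w\rangle}{\lambda\,|\hat\Theta_tw|}\,e,\qquad e\sim N(0,I_M).$$
The step scales with $q$ and is isotropic in $\mathbb R^M$. Hence $\log|q|$ has drift of order $(M-2)/\lambda^2$.

For $M=1$, $q$ collapses and learning stops. For $M=2$ there is no inward drift, and for $M\ge3$ a tiny $q$ grows exponentially. A neglected direction is then revisited after about $\lambda^2$ rounds, which keeps $\lambda$ near $\sqrt t$.

## 4 Analysis

**Assumption 1 (Boundedness and noise).** The set $\mathcal X\subset\mathbb B^d$ is compact, and $SS^\top\succeq\lambda_SI$ for a constant $\lambda_S>0$. The noise vectors $\eta_t$ are independent $N(0,I_M)$ vectors, independent of the algorithm's randomization.

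**Assumption 2 (Weights).** $\mathbb E[ww^\top]\succeq\omega I_M$ for some $\omega>0$.

This holds for every Dirichlet distribution, and when one objective is chosen uniformly at random.

**Assumption 3 (Curved good arms).** There are $\alpha,\kappa>0$ with the following property. For every $w\in\operatorname{supp}\mathcal W$ and all $\theta,\theta'$ within distance $\alpha$ of $\Theta^*w$, the maximizers $x,x'\in\mathcal X$ of $\langle\cdot,\theta\rangle$ and $\langle\cdot,\theta'\rangle$ are unique, and $\delta=\theta-\theta'$ satisfies
$$|x-x'|\le\kappa|\delta|,\qquad |\delta|^2\le\kappa\big(\langle x-x',\delta\rangle+\langle x,\delta\rangle^2\big).\tag{1}$$

**Scope of Assumption 3.** It holds for every convex body with a $C^2$ boundary of positive curvature and the origin in its interior, provided $\Theta^*w\ne0$ on $\operatorname{supp}\mathcal W$. To see this, let $h$ be the support function, so that $x=\nabla h(\theta)$. The Hessian $\nabla^2h(\theta)$ has kernel $\mathbb R\theta$, and $\langle\nabla h(\theta),\theta\rangle=h(\theta)>0$. Thus $\nabla^2h+\nabla h\nabla h^\top\succ0$, and (1) follows for small $\alpha$ by compactness. No condition is placed on the rank of $\Theta^*$.

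**Conventions.** Constants $C,c>0$ may change from line to line. They depend on the instance, on $\mathcal W$ and on $\lambda_S$, but not on $T$, $n_0$ or $\rho$. Throughout, for a sufficiently large $C$,
$$T\ge C,\qquad C\log T\le n_0\le T/d,\qquad 0\le\rho\le1/T .$$
For large $T$, the choice $n_0=\lceil\log^2T\rceil$ works without knowledge of the instance.

### 4.1 Regret bound with two or more objectives

Set $p_t=1/\lambda_1(V_t)$ and
$$U_t=\|V_t^{1/2}(\hat\Theta_t-\Theta^*)\|_F^2,\qquad\beta^2=8dM\log(2T).$$
Let $\nu$ be the first $t\ge0$ with $U_t>\beta^2$, capped at $T$, and put $\Psi=\sum_{0\le t<\nu}p_t^2$.

**Lemma 1 (Regret from eigenvalues).** *Under Assumptions 1 and 3,* $R(T)\le Cn_0+C\beta^2\sqrt{T\,\mathbb E\Psi}$.

The proof is in Appendix A. For $\rho>0$, put $\ell=\log(T/\rho)$ and
$$K=e^{2\sqrt\ell}\quad(M=2),\qquad K=\ell^4\quad(M\ge3).$$

**Lemma 2 (Escape).** *Let $M\ge2$ and $\rho>0$, and let Assumptions 1–3 hold. Condition on any history up to a round $0\le t_0<T$ with $U_{t_0}\le\beta^2$. With probability at least $1/K$, the next $\lceil K^{18d}p_{t_0}^{-2}\rceil$ rounds satisfy*
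$$\sum_tx_t^\top V_{t_0}^{-1}x_t>K^{-3}.$$

**Theorem 1 (Two objectives suffice).** *Let $M\ge2$ and $\rho>0$, and let Assumptions 1–3 hold. Then Algorithm 1 satisfies*
$$R(T)\le Cn_0+K^{9d+4}\sqrt T .$$

**Corollary 1 (Pareto regret and fairness).** *Let $\psi_\epsilon=\inf_{w'}\mathbb P_{w\sim\mathcal W}(|\Theta^*(w-w')|<\epsilon)$. Then $\mathbf{EPR}(T)\le R(T)$ and*
$$\mathrm{EPFI}_{\epsilon,T}\ge\psi_{\epsilon/3}-\frac{3R(T)}{\epsilon T}.$$

Appendix B proves these three statements.

**Discussion of Theorem 1.** Take $\rho=T^{-q}$ for any fixed $q\ge1$, and polylogarithmic $n_0$. The bound is $T^{1/2+o(1)}$ for $M=2$ and $\tilde O(\sqrt T)$ for $M\ge3$. The limiting fairness bound $\psi_{\epsilon/3}$ is the one that Ann and Oh obtain under spanning.

The exponent $1/2$ cannot be lowered in the minimax sense. Identical objectives amount to one objective with noise variance $1/M$, and that problem has regret of order at least $\sqrt T$ on the sphere (Rusmevichientong and Tsitsiklis, 2010).

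### 4.2 Regret bound for exactly greedy play

**Theorem 2 (No perturbation).** *Let $M\ge3$ and $\rho=0$, and let Assumptions 1 and 2 hold. Let $\mathcal X$ be a solid ellipsoid centered at the origin, with $\Theta^*w\ne0$ on $\operatorname{supp}\mathcal W$. Suppose that $S$ has a Lebesgue density bounded by $T^q$ for a fixed $q$. Then*
$$R(T)\le Cn_0+\sqrt T\,e^{C\sqrt{\log T}},$$
*where the constants may also depend on $q$.*

The proof is in Appendix C.

**Discussion of Theorem 2.** After the initial phase, every arm exactly maximizes the estimated weighted reward. The bound holds for each admissible $\Theta^*$. For $M<d$ the whole Pareto front lies in a proper subspace, yet the algorithm learns all $d$ directions.

### 4.3 Failure with a single objective

**Theorem 3 (One objective is not enough).** *Let $M=1$, $d\ge2$, $\mathcal X=\mathbb B^d$ and $\Theta^*\ne0$, and let Assumption 1 hold. Suppose that $0\le\rho\le T^{-150}$ and that the columns of $S$, possibly random, are within $T^{-150}$ of an orthonormal basis. Then*
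$$\mathbf{EPR}(T)=R(T)\ge cT/n_0 .$$

The proof is in Appendix D. We have not optimized the exponent 150.

**Discussion of Theorem 3.** These hypotheses allow both the perturbation of Theorem 1 and the random basis of Theorem 2. So neither device, nor the initial phase, accounts for the learning. With $\rho=T^{-150}$ and $n_0=\Theta(\log T)$, a second objective lowers the regret from $\Omega(T/\log T)$ to $T^{1/2+o(1)}$.

## 5 Conclusion

On curved arm sets, implicit exploration does not need spanning objectives. It appears with the second objective, in every dimension, and reaches the optimal regret exponent. Our bounds depend heavily on $d$, and our proofs use Gaussian noise and a continuum of arms. It remains open whether Theorem 2 extends to $M=2$ and to all curved sets.

## Appendix A. Technical lemmas

### A.1 Least squares

Our conventions ensure that $\|V_t\|\le2T$ for $t\le T$, that $\rho\le\alpha/2$, and that
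$$\lambda_1(V_0)\ge\lambda_Sn_0\ge\max\{2,\,4(\beta+1)^2/\alpha^2\}.$$
In particular, $p_0\to0$ as $T\to\infty$. Write
$$P_t=V_t^{-1},\quad\iota_t=x_t^\top P_{t-1}x_t,\quad b_t=(\hat\Theta_{t-1}-\Theta^*)^\top x_t,\quad e_t=\eta_t-b_t .$$
The vector $e_t$ is the prediction error, or *innovation*. The standard recursions are
$$\hat\Theta_t=\hat\Theta_{t-1}+P_tx_te_t^\top,\qquad\det V_t=(1+\iota_t)\det V_{t-1}.\tag{A.1}$$
Since $\iota_t\le1$, they give $\sum_{t=1}^T\iota_t\le2d\log(2T)$.

The quantity $U_t$ is the residual sum of squares at $\Theta^*$ minus its minimum value. Hence, as in Lai and Wei (1982),
$$U_t-U_{t-1}=|\eta_t|^2-\frac{|e_t|^2}{1+\iota_t}.\tag{A.2}$$

Under the true law $\mathbb P$, the innovation is $N(-b_t,I_M)$ given the past and $x_t$. The **reference law** $\mathbb Q$ runs (A.1) from a given state $(\hat\Theta,V)$ with independent $N(0,I_M)$ innovations. It uses the same rule for choosing arms.

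The next lemma is a Gaussian form of the confidence bound of Abbasi-Yadkori et al. (2011).

**Lemma A.1.** *With probability at least $1-2/T$, we have $U_t\le\beta^2$ for all $0\le t\le T$.*

*Proof.* Integrating (A.2) against the Gaussian density shows that $e^{(U_t-U_0)/2}(\det V_0/\det V_t)^{M/2}$ is a martingale of mean one. By Ville's inequality, with probability at least $1-1/T$,
$$U_t\le U_0+dM\log(2T)+2\log T\quad\text{for all }t\le T.$$
Also $U_0\sim\chi^2_{dM}$, so $U_0\le2dM+3\log T$ with probability at least $1-1/T$. ∎

**Proof of Lemma 1.** Let $1\le t\le\nu$, $\theta=\Theta^*w_t$ and $\theta'=\hat\Theta_{t-1}w_t+\rho\zeta_t$. Then $|\theta-\theta'|\le\beta\sqrt{p_{t-1}}+\rho\le\alpha$. If $x$ is the best arm for $\theta$, then (1) gives
$$\operatorname{gap}_{w_t}(x_t)\le\langle x-x_t,\theta-\theta'\rangle\le2\kappa(\beta^2p_{t-1}+\rho^2).$$
Sum this using $\sum_{t<\nu}p_t\le\sqrt{T\Psi}$, and apply Jensen's inequality. The initial phase costs at most $Cn_0$. By Lemma A.1, rounds after $\nu$ cost at most $C$ in expectation. ∎

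### A.2 Isotropic martingales

The next two lemmas adapt the classical annulus estimates for Brownian motion (Mörters and Peres, 2010, Chapter 3). Let $B$ be a Brownian motion in $\mathbb R^M$, and let $g_u\in\mathbb R^d$ be bounded and predictable. Put $dY=g\,dB^\top$ and $F=a+\|Y\|_F^2$ with $a>0$. Then
$$dF=2\langle Y^\top g,dB\rangle+M|g|^2du.$$
Since $|Y^\top g|^2\le F|g|^2$, Itô's formula gives
$$\operatorname{drift}(\log F)\ge\frac{(M-2)|g|^2}{F},\qquad\operatorname{drift}(F^{-1/4})\le-\frac{2M-5}{8}\,\frac{|g|^2}{F^{5/4}}.\tag{A.3}$$

**Lemma A.2.** *Let $M\ge3$, $Y\ne0$, $e\sim N(0,I_M)$ and $s=|g|/\|Y\|_F$. Then*
$$\mathbb E\big(\|Y+ge^\top\|_F^2/\|Y\|_F^2\big)^{-1/4}\le1-\tfrac18s^2(1+Ms^2)^{-5/4}.$$

*Proof.* Scale so that $\|Y\|_F=1$, and integrate (A.3) over $u\in[0,1]$ with $g$ constant. Jensen's inequality gives $\mathbb EF_u^{-5/4}\ge(a+1+Ms^2)^{-5/4}$. Let $a\downarrow0$. ∎

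**Lemma A.3.** *Let $M\ge2$, and let $e_1,\dots,e_L$ be independent $N(0,I_M)$ vectors. Let $g_t\in\mathbb R^d$ depend only on $e_1,\dots,e_{t-1}$ and on independent auxiliary randomness. For $a>0$, put*
$$F_t=a+\Big\|\sum_{s\le t}g_se_s^\top\Big\|_F^2,\qquad D_t=a+\sum_{s\le t}|g_s|^2 .$$
*Suppose that $D_L\le aK^{J-1}$ for some $K>1$ and integer $J\ge1$. Then:*

1. *With probability at least $1-MJ/K$, we have $F_t\le K^2D_t$ for all $t\le L$.*
2. *With probability at least $\pi-(J+M)/K$, we have $F_t\ge K^{-3}D_t$ for all $t\le L$. Here $\pi=2^{-J}$ if $M=2$, and $\pi=1-JK^{-1/4}$ if $M\ge3$.*

*Proof.* Write $e_t=B_t-B_{t-1}$ and interpolate with $g$ piecewise constant. After time $L$, continue with a fixed unit vector, so that $D\to\infty$. The process $F-MD$ is a martingale.

For part 1, fix $0\le j<J$ and stop when $D$ first exceeds $aK^j$. The stopped $F$ is a nonnegative submartingale with mean at most $MaK^j$. It therefore reaches $aK^{j+1}$ with probability at most $M/K$. Take a union bound, and for each $t$ use the least $j$ with $D_t\le aK^j$.

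For part 2, let $\sigma_j$ be the first time that $F=aK^j$. Optional stopping gives $\mathbb ED_{\sigma_j}\le aK^j$. Thus $\sigma_j<\infty$ and $\mathbb P(D_{\sigma_j}>aK^{j+1})\le1/K$. The argument for part 1 also gives $\mathbb P(\sigma_J\le L)\le M/K$.

Let $A_j$ be the event that $F>aK^{j-1}$ throughout $[\sigma_j,\sigma_{j+1}]$, and condition on the past at $\sigma_j$. By (A.3), optional stopping for $\log F$ shows that $A_j$ has probability at least $1/2$. If $M\ge3$, optional stopping for $F^{-1/4}$ improves this to $1-K^{-1/4}$. Hence $A_0,\dots,A_{J-1}$ all hold with probability at least $\pi$.

On these events, and outside the exceptions above, every $t\le L$ lies in some $[\sigma_j,\sigma_{j+1}]$ with $j<J$. There $F_t\ge aK^{j-1}$ and $D_t\le aK^{j+2}$. ∎

## Appendix B. Analysis on curved arm sets

### B.1 Proof of Lemma 2

We run two copies of the algorithm whose perturbations differ in the least explored direction. If neither copy gains information, their difference must grow geometrically, which cannot continue for long.

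Shift time so that $t_0=0$, and write $V=V_{t_0}$ and $\lambda_i=\lambda_i(V)$. All sums over rounds in this proof start at 1. Let $v$ be a unit eigenvector for $\lambda_1$. Let $k$ be the least index with $\lambda_{k+1}>K^9\lambda_k$, and let $\Pi$ project onto the first $k$ eigenvectors. Set
$$\mu=\lambda_k,\quad\varepsilon=K^{-3},\quad a=\rho^2\lambda_1,\quad J=1+\Big\lceil\frac{2\ell}{\log K}\Big\rceil,\quad n=\lceil K^{12}\mu^2\rceil,\quad L=Jn .$$
We have $\mu\le K^{9(d-1)}\lambda_1$ and $J\le\sqrt K$, so $L\le K^{18d}\lambda_1^2$.

Put $z_t=V^{-1/2}x_t$. Call round $t$ *quiet* if
$$\sum_{s\le t}|z_s|^2\le\varepsilon\qquad\text{and}\qquad\max_{0\le s<t}\|V^{1/2}(\hat\Theta_s-\hat\Theta_0)\|_F\le1 .$$
Quiet rounds form an initial segment, and whether round $t$ is quiet is known before $e_t$ is drawn. In a quiet round, $\hat\Theta_{t-1}w_t+\rho\zeta_t$ is within $(\beta+1)/\sqrt{\lambda_1}+\rho\le\alpha$ of $\Theta^*w_t$.

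**Step 1: the coupling.** Work under $\mathbb Q$. Run a second, primed copy from the same state, with the same $w_t$ and $e_t$, and with
$$\zeta_t'=\zeta_t-2\langle\zeta_t,v\rangle v.$$
The two copies have the same law. Let $N\le L$ count the rounds that are quiet in both. Put
$$\Delta_t=\hat\Theta_t-\hat\Theta'_t,\qquad\delta_t=\Delta_{t-1}w_t+2\rho\langle\zeta_t,v\rangle v .$$
For $t\le N$, the inequalities (1) apply to $x_t,x_t',\delta_t$. Define
$$g_t=\mathbf 1\{t\le N\}\,V^{1/2}(P_tx_t-P'_tx'_t),\quad Y_t=\sum_{s\le t}g_se_s^\top,\quad D_t=a+\sum_{s\le t}|g_s|^2 .$$
By (A.1), $Y_t=V^{1/2}\Delta_t$ for $t\le N$.

Let $H_t=\sum_{s\le t}|z_s-z'_s|^2$ and $E_t=\sum_{s\le t}z_sz_s^\top$. For $t\le N$,
$$g_t=(I+E_t)^{-1}z_t-(I+E'_t)^{-1}z'_t,\qquad\|E_t\|\le\varepsilon,\qquad\|E_t-E_t'\|\le2\sqrt{\varepsilon H_t}.$$
Therefore $|g_t-(z_t-z_t')|\le\varepsilon|z_t-z_t'|+2\sqrt{\varepsilon H_t}\,|z'_t|$. Minkowski's inequality gives
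$$\Big(\sum_{s\le t}|g_s-(z_s-z_s')|^2\Big)^{1/2}\le3\varepsilon\sqrt{H_t}\qquad(t\le N).\tag{B.1}$$
In particular, $H_t\le2D_t$. Since $H_N\le4\varepsilon$ and $\rho^2\le a\le2/T$, we also have
$$D_L\le a+5\varepsilon\le1\le aK^{J-1}.\tag{B.2}$$

**Step 2: a favorable event.** Split the $L$ rounds into $J$ consecutive blocks of length $n$. Let $\mathcal G$ be the event that, for all $t\le L$ and every block,
$$a+\|Y_t\|_F^2\le K^2D_t,\tag{B.3}$$
$$a+\|\Pi Y_t\|_F^2\ge K^{-3}\Big(a+\sum_{s\le t}|\Pi g_s|^2\Big),\tag{B.4}$$
$$\sum_{s\in\text{block}}\frac{|\delta_s|^2}{\|\Delta_{s-1}\|_F^2+\rho^2}\ge\frac n2\min\{\omega,4/d\}.\tag{B.5}$$
Each summand in (B.5) lies in $[0,5]$ and has conditional mean at least $\min\{\omega,4/d\}$. By Chebyshev's inequality for martingales, a block violates (B.5) with probability at most $C/n$.

By (B.2), Lemma A.3 applies to both $g_t$ and $\Pi g_t$. Hence
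$$\mathbb Q(\mathcal G)\ge\pi-CJ/K\ge K^{-1/2}.$$
For the last inequality when $M=2$, use $J\le\sqrt\ell+2$, which gives $\pi\ge K^{-0.35}/4$. When $M\ge3$, use $\pi=1-J/\ell\ge1/2$.

**Step 3: on $\mathcal G$, we have $N<L$.** Let $t\le N$. For $s\le t$, inequality (B.3) gives
$$|V^{1/2}\delta_s|^2\le(\|Y_{s-1}\|_F+2\sqrt a)^2\le5K^2D_t.$$
The second inequality in (1) gives
$$|\delta_s|^2\le\kappa\big(|z_s-z_s'|\,|V^{1/2}\delta_s|+|z_s|^2|V^{1/2}\delta_s|^2\big).$$
Sum this, using $\sum_{s\le t}|z_s-z'_s|\le\sqrt{2LD_t}$ and $\sum_{s\le t}|z_s|^2\le\varepsilon$. The result is
$$\sum_{s\le t}|\delta_s|^2\le CK\sqrt L\,D_t\le K^{15/2}\mu D_t.\tag{B.6}$$

The spectral gap and the first inequality in (1) now imply
$$\sum_{s\le t}|(I-\Pi)(z_s-z'_s)|^2\le\frac{\kappa^2}{K^9\mu}\sum_{s\le t}|\delta_s|^2\le\frac{D_t}{100}.$$
Together with (B.1), this gives $\sum_{s\le t}|(I-\Pi)g_s|^2\le D_t/2$. So (B.4) yields
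$$\|\Delta_t\|_F^2+\rho^2\ge\frac{\|\Pi Y_t\|_F^2+a}{\mu}\ge\frac{D_t}{2K^3\mu}.\tag{B.7}$$

Suppose that $N=L$. For each block $(t,t+n]$, combining (B.5)–(B.7) gives
$$\frac{cnD_t}{K^3\mu}\le\sum_{s=t+1}^{t+n}|\delta_s|^2\le K^{15/2}\mu D_{t+n}.$$
Thus $D_{t+n}\ge cK^{3/2}D_t\ge KD_t$. After $J$ blocks, $D_L\ge aK^J$, which contradicts (B.2).

**Step 4: back to one copy and the true law.** By symmetry, the unprimed copy has a non-quiet round $t\le L$ with $\mathbb Q$-probability at least $K^{-1/2}/2$.

Stop the martingale $V^{1/2}(\hat\Theta_t-\hat\Theta_0)$ after that copy's last quiet round. Since $|V^{1/2}P_tx_t|\le|z_t|$, its second moment is at most $M\varepsilon$. By Doob's inequality, its norm exceeds 1 with probability at most $M\varepsilon$.

Let $\mathcal A$ be the event that the first non-quiet round $t$ satisfies $t\le L$ and $\sum_{s\le t}|z_s|^2>\varepsilon$. We have shown that
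$$\mathbb Q(\mathcal A)\ge K^{-1/2}/2-M\varepsilon.$$

The event $\mathcal A$ depends only on the weights, the perturbations, and the innovations of quiet rounds. In those rounds, $|b_t|\le(\beta+1)|z_t|$. The Kullback–Leibler divergence between the two laws of these variables is therefore at most $(\beta+1)^2\varepsilon/2$. By Pinsker's inequality,
$$\mathbb P(\mathcal A)\ge\tfrac12K^{-1/2}-MK^{-3}-\tfrac12(\beta+1)K^{-3/2}\ge1/K.\qquad∎$$

### B.2 Proof of Theorem 1

Let the algorithm run past $T$. Starting at time 0, cut time into consecutive windows, giving a window that starts at $t$ the length $\lceil K^{18d}p_t^{-2}\rceil$. Let $I$ count the windows that start before $\nu$. Since $p_t$ is nonincreasing, $\Psi\le2K^{18d}I$.

For $E\succeq0$, we have $\det(I_d+E)\ge1+\operatorname{tr}E$. By Lemma 2, each of the $I$ windows therefore raises $\log\det V_t$ by at least $K^{-3}/2$, with conditional probability at least $1/K$.

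These windows all end by time $6K^{18d}T^2$, so the total increase of $\log\det V_t$ is at most $C\ell$. Thus $\mathbb EI\le C\ell K^4$ and $\mathbb E\Psi\le K^{18d+5}$. Apply Lemma 1, noting that $C\beta^2\le K$. ∎

### B.3 Proof of Corollary 1

If $\epsilon>\operatorname{gap}_w(x)$, then $\Theta^{*\top}x+\epsilon\mathbf 1$ has a larger $w$-weighted sum than every convex combination of mean rewards. It is therefore not dominated, which proves $\mathbf{EPR}(T)\le R(T)$.

Next, $\operatorname{gap}_{w'}(x_t)\le\operatorname{gap}_{w_t}(x_t)+2|\Theta^*(w_t-w')|$. Hence
$$\mathbb P(\operatorname{gap}_{w'}(x_t)<\epsilon)\ge\psi_{\epsilon/3}-\mathbb P(\operatorname{gap}_{w_t}(x_t)\ge\epsilon/3).$$
Apply Markov's inequality and average over $t$. ∎

## Appendix C. Analysis of exactly greedy play

With $\rho=0$, the algorithm commutes with invertible linear changes of features, so we may take $\mathcal X=\mathbb B^d$. Let $r=\min_{w\in\operatorname{supp}\mathcal W}|\Theta^*w|$, and take $\alpha\le r/2$. In this appendix,
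$$\ell=\log T,\qquad\tau_t=\sum_{0\le s<t}p_s^2,\qquad f_t=\operatorname{tr}(\hat\Theta_t^\top P_t\hat\Theta_t).$$
By Lemma 1 and $\Psi\le\tau_T\le T$, it suffices to prove that $\tau_T\le e^{C\sqrt\ell}$ with probability $1-O(1/T)$.

A volume bound limits how close the state can come to one where learning stops. Instability then limits how long it stays nearby. Each departure gains so much information that only $O(\sqrt\ell)$ departures occur.

### C.1 Technical lemmas for Theorem 2

Let $\mathcal D$ be the set of states $(\Theta,V)$ with
$$\|\Theta-\Theta^*\|_F\le\alpha,\qquad\lambda_Sn_0I\preceq V\preceq2TI .$$
Its volume is at most $T^C$. In a round that starts in $\mathcal D$, the arm is $x_t=\hat\Theta_{t-1}w_t/|\hat\Theta_{t-1}w_t|$, and the denominator lies between $r/2$ and $C$. Consequently,
$$\iota_t\le Cf_{t-1},\qquad\mathbb E_{w_t}\iota_t\ge cf_{t-1},\qquad f_{t-1}\le1.\tag{C.1}$$

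A trajectory is determined by $(\hat\Theta_0,V_0)$ and $(w_t,e_t)_{t\le T}$. Let $\mathfrak M$ be the measure under which the initial state has Lebesgue measure on $\mathcal D$ and the remaining variables follow $\mathbb Q$.

**Lemma C.1 (Change of measure).** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-4/T$ on which all states up to time $T$ lie in $\mathcal D$, all innovations satisfy $|e_t|\le C\sqrt\ell$, and $d\mathbb P/d\mathfrak M\le T^C$.*

*Proof.* Let $\mathcal E$ be the intersection of the event of Lemma A.1 with
$$\max_t|\eta_t|\le C\sqrt\ell\qquad\text{and}\qquad\sum_t\iota_t|\eta_t|^2\le C\ell.$$
Each of these two events has probability at least $1-1/T$. For the second, use the conditional bound $\mathbb Ee^{\iota_t|\eta_t|^2/4}\le e^{M\iota_t/2}$ and $\sum\iota_t\le C\ell$. On $\mathcal E$ we have $|b_t|\le\alpha$, so both bounds also hold for $e_t$.

The map $A\mapsto AA^\top$ sends Lebesgue measure on $d\times d$ matrices to $c_d(\det V)^{-1/2}dV$, by the Wishart formula. So $V_0=n_0SS^\top$ has density at most $CT^q$.

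Given $V_0$, the density of $\hat\Theta_0$ is at most $(\det V_0)^{M/2}e^{-U_0/2}$. By (A.2), the likelihood ratio of the innovations is
$$\exp\Big(\tfrac12\sum_t(|e_t|^2-|\eta_t|^2)\Big)\le\exp\Big(\tfrac12U_0+\tfrac12\sum_t\iota_t|e_t|^2\Big).$$
On $\mathcal E$, the product of these three factors is at most $T^C$. ∎

Call an event *negligible* if its intersection with $\mathcal E$ has $\mathbb P$-probability at most $T^{-4}$. By Lemma C.1, it is enough that this intersection has $\mathfrak M$-measure at most $T^{-C'}$ for a large constant $C'$. It is also enough that it has $\mathbb Q$-probability at most $T^{-C'}$ from every initial state, after increasing $C'$.

We work on $\mathcal E$ and discard $O(T^2)$ negligible events. All supermartingales below are stopped on leaving $\mathcal D$.

**Lemma C.2 (Volume bound).** *Outside negligible events, for every $t\le T$ and every unit eigenvector $v$ for $\lambda_1(V_t)$,*
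$$|\hat\Theta_t^\top v|\ge e^{-C(\tau_t+\ell)}.$$

*Proof.* Let $\varphi$ be a bounded smooth function with bounded derivative that equals $\theta/|\theta|$ for $|\theta|\ge r/2$. Fix the weights, and fix innovations with $|e_t|\le C\sqrt\ell$. One round is the composition of
$$(\Theta,V)\mapsto\big(\Theta,\,V+\varphi(\Theta w_t)\varphi(\Theta w_t)^\top\big)$$
followed by
$$(\Theta,V)\mapsto\big(\Theta+V^{-1}\varphi(\Theta w_t)e_t^\top,\,V\big).$$
The first map is a shear and preserves volume. The second adds to $\Theta$ a function with Lipschitz constant at most $C\sqrt\ell/n_0\le1/2$, so it is injective. Its Jacobian determinant is
$$\mathcal J_t=\det\big(I+\langle e_t,w_t\rangle P_t\nabla\varphi(\hat\Theta_{t-1}w_t)\big).$$

For $\|A\|\le1/2$, we have $\log\det(I+A)\ge\operatorname{tr}A-d\|A\|^2$. A Gaussian integral then gives
$$\mathbb E_{\mathbb Q}\big[\mathcal J_t^{-1}\mathbf 1\{|e_t|\le C\sqrt\ell\}\mid\text{past}\big]\le e^{Cp_{t-1}^2}.$$
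By Ville's inequality, outside a negligible event,
$$\prod_{s\le t}\mathcal J_s\ge e^{-C(\tau_t+\ell)}\quad\text{for all }t\le T.\tag{C.2}$$

The smallest eigenvalue of almost every $V$ is simple. So the states in $\mathcal D$ with $|\Theta^\top v|\le e^{-h}$ form a set of volume at most $T^Ce^{-h}$.

Fix $t$ and an integer $0\le j\le T$. Consider the event that (C.2) holds, that $\tau_t\le j$, and that the state at time $t$ lies in this set. Apply the change of variables formula for each fixed sequence of weights and innovations. Within $\mathcal E$, the event has $\mathfrak M$-measure at most $e^{C(j+\ell)}T^Ce^{-h}$. It is negligible for $h=C'(j+\ell)$ with $C'$ large. Discard all these events and take $j=\lceil\tau_t\rceil$. ∎

For $1\le k\le d$, call round $t$ *$k$-separated* if $\lambda_{k+1}(V_{t-1})\ge3\lambda_k(V_{t-1})$. Let $\Pi_t$ project onto the first $k$ eigenvectors of $V_t$, and put $F_t=\|\Pi_t\hat\Theta_t\|_F^2$.

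**Lemma C.3 (Instability).** *Condition on a state in $\mathcal D$ at time $t-1$. Under $\mathbb Q$,*
$$\mathbb E(f_t/f_{t-1})^{-1/4}\le e^{Cf_{t-1}}.\tag{C.3}$$
*If round $t$ is $k$-separated and $F_{t-1}>0$, then $\lambda_k(V_t)-\lambda_k(V_{t-1})\le CF_{t-1}$ and*
$$\mathbb E(F_t/F_{t-1})^{-1/4}\le\exp\big(Cf_{t-1}-c\lambda_k(V_{t-1})^{-2}\big).\tag{C.4}$$

*Proof.* Write $\Theta=\hat\Theta_{t-1}$ and $x=x_t$. Since $P_t\succeq P_{t-1}/(1+\iota_t)$, inequality (C.1) gives
$$\|P_t^{1/2}\Theta\|_F^2\ge f_{t-1}e^{-Cf_{t-1}}.$$
Lemma A.2 with $Y=P_t^{1/2}\Theta$ and $g=P_t^{3/2}x$ proves (C.3).

For the other claims, follow the path $V_{t-1}+uxx^\top$ for $u\in[0,1]$. Each eigenvalue rises by at most 1, so $\lambda_{k+1}\ge2\lambda_k$ throughout. Let $v_i$ be orthonormal eigenvectors at $u$, and put $\xi_i=\langle x,v_i\rangle$ and $q_i=\Theta^\top v_i$. Then $|\xi_i|\le2|q_i|/r$. The spectral projector satisfies
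$$\frac{d\Pi}{du}=\sum_{i\le k<j}\frac{\xi_i\xi_j}{\lambda_i-\lambda_j}(v_iv_j^\top+v_jv_i^\top).$$
Using $\lambda_j-\lambda_i\ge\lambda_j/2$, we obtain
$$\Big|\frac d{du}\|\Pi\Theta\|_F^2\Big|\le C\sum_{i\le k}|q_i|^2\sum_{j>k}\frac{|q_j|^2}{\lambda_j}\le Cf_{t-1}\|\Pi\Theta\|_F^2,$$
$$-4|\Pi x|^2\le\frac d{du}|\Pi x|^2\le0.$$
The sum $\lambda_1+\dots+\lambda_k$ has derivative $|\Pi x|^2\le|\Pi_{t-1}x|^2\le CF_{t-1}$. Since no eigenvalue decreases, this bounds the increase of $\lambda_k$.

Put $\tilde F=\|\Pi_t\Theta\|_F^2$. The first differential inequality gives $|\log(\tilde F/F_{t-1})|\le Cf_{t-1}$. Apply Lemma A.2 with $Y=\Pi_t\Theta$ and $g=\Pi_tP_tx$. Its parameter $s$ satisfies
$$c\,\lambda_k(V_{t-1})^{-2}\,\frac{|\Pi_{t-1}\Theta w_t|^2}{F_{t-1}}\le s^2\le Cp_t^2\le1 .$$
By Assumption 2, the fraction has mean at least $\omega$. Averaging over $w_t$ proves (C.4). ∎

### C.2 Proof of Theorem 2

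By (C.1), $\exp\sum_t(cf_{t-1}-\iota_t)$ is a $\mathbb Q$-supermartingale for small $c$. Since $\sum\iota_t\le C\ell$, outside a negligible event we have
$$\sum_{t<T}f_t\le C\ell.\tag{C.5}$$
Next apply Markov's inequality to the supermartingale given by (C.4), for each $k$ and each interval of rounds. Outside negligible events, whenever all rounds in $(s,t]$ are $k$-separated,
$$\log(F_t/F_s)\ge c\sum_{u=s}^{t-1}\lambda_k(V_u)^{-2}-C\ell.\tag{C.6}$$
Here we used (C.5), and $F_s>0$ by Lemma C.2.

**Step 1: waiting periods.** Call time $t$ *active* if $f_t\ge p_t^2/\ell^2$. We claim that if no time in $[s,t]$ is active, then
$$\tau_t+\ell\le C(\tau_s+\ell).\tag{C.7}$$

Put $\lambda=\lambda_1(V_s)$. Let $k$ be the least index with $\lambda_{k+1}(V_s)\ge6\lambda_k(V_s)$, so that $\lambda_k(V_s)\le6^d\lambda$. Let $t'$ be the first $u\in[s,t]$ with $\lambda_k(V_u)>2\lambda_k(V_s)$, or $t'=t$ if there is none.

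All rounds in $(s,t']$ are $k$-separated, and $\lambda_k(V_u)\le C\lambda$ for $u\le t'$. For $s\le u\le t'$, inactivity gives $F_u\le\lambda_k(V_u)f_u\le C/(\lambda\ell^2)$. Applying (C.6) on $(u,t']$ improves this to
$$F_u\le\frac C{\lambda\ell^2}\min\big\{1,\ e^{C\ell-c(t'-u)/\lambda^2}\big\}.\tag{C.8}$$
Summing gives $\sum_{u=s}^{t'}F_u\le C\lambda/\ell$. By Lemma C.3,
$$\lambda_k(V_{t'})\le\lambda_k(V_s)+C\lambda/\ell\le2\lambda_k(V_s).$$
Hence $t'=t$.

Now compare (C.8) at $u=s$ with the lower bound on $F_s$ from Lemma C.2. This gives $(t-s)/\lambda^2\le C(\tau_s+\ell)$. Since $\tau_t-\tau_s\le(t-s)/\lambda^2$, claim (C.7) follows.

**Step 2: bursts.** Put $G=\sqrt\ell$, and let $C_1$ be a large constant. Starting at time 0, wait for an active time $s$. A *burst* then runs until the first $t>s$ at which one of the following occurs:

- *Success:* $\sum_{u=s}^{t-1}f_u\ge G$.
- *Failure:* success has not occurred, and $f_t<f_se^{-C_1G}$.

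Then wait for the next active time and repeat, stopping at $T$.

During a burst, the terms $f_s,\dots,f_{t-1}$ sum to at most $G+1$. Each is at least $p_s^2\ell^{-2}e^{-C_1G}$. Thus every burst, including an unfinished one, satisfies
$$\tau_t-\tau_s\le(t-s)p_s^2\le e^{CG}.\tag{C.9}$$

By (C.3) and Ville's inequality, a burst fails with conditional $\mathbb Q$-probability at most
$$e^{C(G+1)-C_1G/4}\le e^{-G},$$
where $C$ is the constant in (C.3) and $C_1$ is chosen large relative to it.

Let $N=\lceil C_2G\rceil$ with $C_2$ large. By (C.5), fewer than $N/2$ bursts succeed. The $\mathbb Q$-probability that at least $N/2$ of the first $N$ bursts fail is at most $2^Ne^{-GN/2}$, which is negligible. So fewer than $N$ bursts are completed.

**Step 3: conclusion.** There are $O(\sqrt\ell)$ waiting periods and bursts. By (C.7) and $p_t\le1$, each waiting period multiplies $\tau+\ell$ by at most $C$. By (C.9), each burst adds at most $e^{C\sqrt\ell}$. Hence $\tau_T\le e^{C\sqrt\ell}$ with probability $1-O(1/T)$. ∎

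## Appendix D. Lower bound

**Proof of Theorem 3.** Write $\theta^*=\Theta^*$, $r=|\theta^*|$, $\theta_t=\hat\Theta_t$, $u_t=\theta_t/|\theta_t|$ and $\rho_0=T^{-150}$. Take $\alpha\le r/2$. We show that, with constant probability, all greedy arms stay near a wrong initial direction $u_0$.

Put
$$h_t=e_t/|\theta_{t-1}|,\qquad\bar V_t=n_0I+t\,u_0u_0^\top,\qquad\bar A_t=I+h_t\bar V_t^{-1}.$$
By Lemma A.1 and the Gaussian tail bound, with probability $1-o(1)$,
$$|\theta_t-\theta^*|\le r/2\quad\text{and}\quad|h_t|\le n_0/2\qquad\text{for all }t\le T.\tag{D.1}$$
Let $N\le T$ be the largest integer such that $|x_t-u_0|\le1/T$ for all $1\le t\le N$. Whether $t\le N$ is known before $e_t$ is drawn.

**Step 1: products of the $\bar A_t$.** These matrices share eigenvectors, and their eigenvalues are $1+h_t/n_0$ and $1+h_t/(n_0+t)$. Multiply each eigenvalue by $\mathbf 1\{|h_t|\le n_0/2\}$. The result is nonnegative and has conditional $\mathbb Q$-mean at most one.

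Let $\mathcal B$ be the event that, for either sequence, the product over some interval in $[1,N]$ exceeds $T^{33}$. Markov's inequality and a union bound give $\mathbb Q(\mathcal B)\le T^{-30}$.

We have $\|V_N-\bar V_N\|\le C$, so $\det V_N/\det V_0\le CT$. By (A.2), the conditional $\mathbb P$-mean of $U_t-U_{t-1}$ is $(\iota_t-b_t^2)/(1+\iota_t)$. Summing up to $N$ gives
$$\tfrac12\mathbb E\sum_{t=1}^Nb_t^2\le d+\log(CT)\le2\log T .$$
Give the initial state the same distribution under $\mathbb P$ and $\mathbb Q$. The left side is then the divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ of the trajectories stopped at $N$. By data processing,
$$\mathbb P(\mathcal B)\le\frac{2\log T+\log2}{30\log T}\le\frac1{10}.$$

**Step 2: on (D.1) and outside $\mathcal B$, we have $N=T$.** Consider the commutator
$$W_t=\theta_t\theta_t^\top V_t-V_t\theta_t\theta_t^\top,\qquad m_t=T\rho_0+\max_{0\le s\le t}\|W_s\|.$$
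Since $V_0=n_0I+O(T\rho_0)$, we have $m_0\le CT\rho_0$.

The arm satisfies $x_t=u_{t-1}+O(\rho_0)$. Hence $\theta_t=A_t\theta_{t-1}+O(\rho_0)$, where $A_t=I+h_tP_t$ commutes with $V_t$. The commutator of $\theta_{t-1}\theta_{t-1}^\top$ with $x_tx_t^\top$ is $O(\rho_0)$. Therefore
$$W_t=A_tW_{t-1}A_t+O(T\rho_0),$$
$$\theta_t\theta_{t-1}^\top-\theta_{t-1}\theta_t^\top=h_tP_tW_{t-1}P_t+O(\rho_0).$$

By (D.1), the angle between $\theta_t$ and $\theta_{t-1}$ is at most $\pi/3$. The second identity thus gives $|u_t-u_{t-1}|\le Cm_{t-1}$. It follows that
$$|x_t-u_0|\le CTm_{t-1},\qquad\|A_t-\bar A_t\|\le C\|V_t-\bar V_t\|\le CT^2m_{t-1}.\tag{D.2}$$
So the first identity becomes
$$W_t=\bar A_tW_{t-1}\bar A_t+O(T\rho_0+T^2m_{t-1}^2).$$
Unroll this recursion and use Step 1. For $t\le N$, we obtain
$$m_t\le T^{70}(\rho_0+m_{t-1}^2).$$
By induction, $m_t\le2T^{-80}$ for $t\le N$. If $N<T$, then (D.2) gives $|x_{N+1}-u_0|\le1/T$, contradicting the definition of $N$.

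**Step 3: regret.** Fix a unit vector $v\perp\theta^*$. Given $S$, the variable $\langle\theta_0,v\rangle$ is a centered Gaussian with variance at least $1/(2n_0)$. Its absolute value exceeds $(8n_0)^{-1/2}$ with probability at least $0.6$.

With Steps 1 and 2, this shows that with probability at least $0.4$, we have $|\langle x_t,v\rangle|\ge c/\sqrt{n_0}$ for all $1\le t\le T$. Each such round has regret
$$\frac r2\,|x_t-\theta^*/r|^2\ge\frac c{n_0}.$$
Summing gives $R(T)\ge cT/n_0$. For $M=1$, the effective Pareto gap equals the ordinary gap. ∎
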